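# Extended Formulations and Random Knapsack Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the 0-1 knapsack constraint whose $n$ weights are drawn uniformly from $\{1,\ldots,B\}$, where $B\ge n$, and whose capacity is half of the total weight. Dynamic programming describes its integer hull with extra variables and $O(n^2B)$ inequalities. We prove three lower bounds, each holding with probability going to 1. For every $\varepsilon>0$ there is a $\delta>0$ such that every linear formulation needs $B^{1-\varepsilon}$ inequalities when $B\le 2^{n^\delta}$. For all $B\ge n$, every linear or semidefinite formulation has size $\min\{B,2^n\}^{\Omega(1)}$. Finally, let $B\ge 2^{\gamma n}$ for a fixed $0<\gamma<1$, and let the profits be the weights perturbed at random by $\pm\lceil 2^{-\gamma n}B\rceil$. Then, for some $c>0$, branching on variables needs $2^{\lfloor cn\rfloor}$ nodes. This holds even if each node has a formulation of size $2^{cn}$, built without knowledge of the perturbation, together with all valid inequalities whose coefficients are integers of magnitude at most $2^{cn}$. The last two results use a recent rank bound of Pelleriti and Pokutta.

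---

Chvátal [5] proved that almost all knapsack instances with large random weights, and with profits equal to the weights, are hard for branch-and-bound. Hunsaker and Tovey [10] proved that they remain hard after every simple lifted cover inequality has been added, and asked whether this is typical of cutting planes. Their theorem leaves room for a better choice of inequalities. It also leaves room for extra variables, with which a small linear or semidefinite program can imply exponentially many cuts.

Lower bounds on extended formulations deal with all such choices at once. Pokutta and Van Vyve [15] and Avis and Tiwary [2] constructed knapsack polytopes with no linear formulation of polynomial size. Building on work of Kothari and Lin [11], Pelleriti and Pokutta [14] recently constructed knapsack polytopes on $n$ items whose linear and semidefinite formulations have size $2^{\Omega(n)}$. These are worst-case examples, in which the digits of the weights encode a graph or a formula. Counting shows that almost all 0/1 polytopes need large formulations [16, 3], but there are only $2^{O(n^2)}$ knapsack polytopes, far too few for that argument.

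This paper treats random weights. Over a wide range of weight sizes we find the exponent of the smallest linear formulation, and it is the exponent of dynamic programming. For Chvátal's weights we prove a bound of $2^{\Omega(n)}$ for linear and semidefinite formulations, so the worst-case order of growth in [14] is also the typical one. We also show that for slightly perturbed profits, a formulation below this size still leaves an exponential search tree.

## 1 Statement of the results

We consider the constraint

$$\sum_{i=1}^n a_ix_i\le r,\qquad x\in\{0,1\}^n,\qquad r=\Big\lfloor \frac12\sum_{i=1}^n a_i\Big\rfloor, \tag{1}$$

where the weights $a_i$ are independent and uniform on $\{1,\ldots,B\}$, and $B=B(n)\ge n$. Let $P$ be the convex hull of its solutions. Chvátal's instances have $B=\lfloor 10^{n/2}\rfloor$ and maximize $a\cdot x$.

**Theorem 1 (Hunsaker and Tovey)** *Add all simple lifted cover inequalities to one of Chvátal's instances. With probability going to 1, solving it by branching on variables takes at least $2^{n/30}$ nodes.*

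We replace this one family of inequalities by an arbitrary formulation.

**Definition 2** *A linear formulation of size $q$ for a convex set $R$ expresses $R$ as an affine image of a set defined by $q$ linear inequalities and any number of linear equations. In a semidefinite formulation of size $q$, the inequalities are replaced by a linear matrix inequality of order $q$. The smallest sizes are denoted by $\mathrm{xc}(R)$ and $\mathrm{sxc}(R)$.*

Diagonal matrices show that $\mathrm{sxc}\le\mathrm{xc}$. Neither quantity increases on passing to a face. Unit flows in the dynamic programming network of (1), which has at most $2n(r+1)$ arcs, give one formulation of $P$. Convex combinations of the solutions give another. Hence

$$\mathrm{sxc}(P)\le \mathrm{xc}(P)\le\min\{2n^2B,\ 2^n\}. \tag{2}$$

Our first two results are converses to (2).

**Theorem 3** *For every $\varepsilon>0$ there is a $\delta>0$ such that, if $n\le B\le 2^{n^\delta}$, then $\mathrm{xc}(P)\ge B^{1-\varepsilon}$ with probability going to 1.*

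In particular, $\mathrm{xc}(P)=B^{1+o(1)}$ whenever $n^{\omega(1)}\le B\le 2^{n^{o(1)}}$.

**Theorem 4** *There is an absolute constant $c>0$ such that, if $B\ge n$, then $\mathrm{sxc}(P)\ge\min\{B,2^n\}^c$ with probability going to 1.*

For a statement about trees, the objective must vary. If it is exactly $a\cdot x$, then the single valid inequality bounding $a\cdot x$ by its optimal value closes the gap. We therefore fix $0<\gamma<1$ and maximize $p\cdot x$ subject to (1), where

$$p_i=a_i+\Delta(2y_i-1),\qquad \Delta=\lceil 2^{-\gamma n}B\rceil,\qquad y\in\{0,1\}^n. \tag{3}$$

A *node* fixes some variables to 0 or 1, and its *depth* is the number fixed. Its *solutions* are the solutions of (1) that agree with it. Its *LP relaxation* lets the free variables range over $[0,1]$.

**Definition 5** *A bounding scheme of size $q$ assigns to each node a convex set $R$ that contains the solutions of the node and has $\mathrm{sxc}(R)\le q$. These sets may depend on the weights in any way, but not on $y$. The bound at a node is the supremum of $p\cdot x$ over the points $x$ such that*

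1. *$x$ lies in $R$ and in the LP relaxation of the node, and*
2. *$x$ satisfies every inequality $u\cdot x\le u_0$, with $u\in\mathbb Z^n$ and all $|u_i|\le q$, that is valid for the solutions of the node.*

For $q\ge n$, the second condition includes all simple lifted cover inequalities, whether generated at the root or at the node. For $q=2^{cn}$, the set $R$ can be given by any $q$ valid inequalities with unrestricted coefficients, or by a small linear number of levels of the Lasserre hierarchy.

**Theorem 6** *For every $0<\gamma<1$ there is a $c>0$ such that, if $B\ge 2^{\gamma n}$, the weights satisfy the following with probability going to 1. For every bounding scheme of size $2^{cn}$, and for all but a fraction $2^{-cn}$ of the vectors $y$ in (3), the bound at every node of depth at most $cn$ exceeds the integer optimum by at least 1. For these $y$, every algorithm that branches on variables and fathoms by these bounds creates at least $2^{\lfloor cn\rfloor}$ nodes.*

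Section 2 lists the properties of the weights that we use, and Section 3 proves that random weights have them. Section 4 derives the three theorems from the properties. Section 5 discusses what remains open.

## 2 Properties of the random weights

Throughout, $n$ is sufficiently large and logarithms are to base 2. The first property is used for Theorem 3.

**Property 1.** There are a prime $Q$ with $B/4<Q\le B/2$ and a set $A$ of $N=\lfloor n/50\rfloor$ items, all with weights in $(B-Q,B]$, such that the following hold, where $e(s)=\exp(2\pi\mathrm{i}s/Q)$.

(a) $\big|\frac1N\sum_{i\in A}e(\theta a_i)\big|\le N^{-1/4}$ for every integer $\theta\not\equiv0\pmod Q$.

(b) For every integer $b$ with $0\le b\le nB/100$, some set of items outside $A$ has weight exactly $r-b$.

The other properties are used for Theorems 4 and 6, and concern the case $B\ge2^{\gamma n}$. Let $\kappa<1/2$ have binary entropy $\gamma/2$, and put $\eta=\min\{\kappa,1-\gamma\}/100$. Let $d=\lfloor\zeta n\rfloor$. The constant $\zeta>0$ will be taken small in terms of $\gamma$, and then $c\le\eta/1000$ will be taken small in terms of $\gamma$ and $\zeta$.

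Call a node *shallow* if its depth is at most $cn$. Divide its free variables, in order of index, into one *spare* item, a set $J$ of $\lfloor\eta n\rfloor$ items, and the remaining set $I$. Then $m=|I|\ge(1-2\eta)n$. For $x\in[0,1]^n$ define the *loss*

$$\ell_y(x)=\frac{r-a\cdot x}{\Delta}+\sum_{i=1}^n|x_i-y_i|.$$

This is an affine function of $x$ on the cube, and

$$p\cdot x=r+\Delta\sum_i y_i-\Delta\,\ell_y(x). \tag{4}$$

A random binary string is *$D$-wise uniform* if every $D$ of its coordinates are jointly uniform.

**Property 2.** For every shallow node there is a distribution on its solutions, with rational probabilities, under which $r-a\cdot x<\Delta$ always holds and $x_I$ is $2d$-wise uniform.

**Property 3.** For every shallow node, every point $z$ of its LP relaxation with $\eta\le z_i\le1-\eta$ for all $i\in I$ satisfies condition 2 of Definition 5 with $q=2^{cn}$.

**Property 4.** For all but a fraction $2^{-\gamma n/4}$ of the vectors $y$, every solution $x$ of (1) has $\ell_y(x)>\kappa n$.

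## 3 The weights have the properties with probability going to 1

We begin with a discrete form of a theorem of Lueker [13], proved by his method.

**Lemma 7** *There is an absolute constant $0<c_0<1$ such that the following holds for large $g$ and $B\ge20$. With probability at least $1-2^{-c_0g}$, a given set of $g$ items is* complete: *for every integer $b\in[gB/10,2gB/5]$, it has a subset of weight $s$ with $0\le b-s\le2^{-c_0g}B$.*

**Proof:** Form $\lfloor g/20\rfloor$ disjoint pairs of items. Let $d_1,d_2,\ldots$ be the first weight minus the second in each pair, and let $s_0\le gB/20$ be the sum of the second weights. Then $s_0$ plus any subset sum of the $d_i$ is the weight of a set of paired items.

Let $W=\{0,\ldots,\lceil B/2\rceil-1\}$ and $L=\lceil2^{-c'g}B\rceil$, for a small constant $c'$. Put $U_0=\{0,\ldots,L-1\}$ and $U_i=U_{i-1}\cup((U_{i-1}+d_i)\cap W)$. Write $\mu_i=\min\{|U_{i-1}|,|W\setminus U_{i-1}|\}$. Step $i$ adds at most $\mu_i$ points. Each difference of two points of $W$ is taken by $d_i$ with probability at least $1/(2B)$. Given the past, the expected number of points added is therefore at least
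$$|U_{i-1}|\,|W\setminus U_{i-1}|/(2B)\ge\mu_i/8.$$
So with probability at least $1/16$ the step adds at least $\mu_i/16$ points.

With probability $1-2^{-\Omega(g)}$ there are at least $g/400$ such steps. Each multiplies the size of $U_i$ by at least $17/16$ until it fills half of $W$. After that, each multiplies the size of the complement by at most $15/16$. For small $c'$, the final set thus misses fewer than $L$ points of $W$. Consequently every point of $W$ exceeds some subset sum of the $d_i$ by an amount between $0$ and $2L-2$.

With probability $1-2^{-\Omega(g)}$, two unpaired items have weights in $(B/4,B/2]$ and the other unpaired items weigh more than $2gB/5$ in total. Subtract the latter from $b-s_0$ one at a time until the remainder is in $[0,B)$. Subtracting at most two of the former brings it into $W$. The pairs then reduce it to at most $2L-2<2\cdot2^{-c'g}B$. Any small enough $c_0<c'$ will do. ■

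**Lemma 8** *If $n\le B\le2^{n^{1/4}}$, then Property 1 holds with probability going to 1.*

**Proof:** Bertrand's postulate supplies $Q$. Each of the first $\lfloor n/10\rfloor$ weights lies in $(B-Q,B]$ with probability greater than $1/4$. With probability going to 1 at least $N$ of them do, and we let $A$ consist of the first $N$. Their residues modulo $Q$ are independent and uniform. By Hoeffding's inequality, (a) fails with probability at most $4Q\exp(-\sqrt N/4)=o(1)$.

With probability going to 1, the last $g=n-\lfloor n/10\rfloor$ items are complete and $0.24nB\le r\le0.26nB$. Then $r-b\in[gB/10,2gB/5]$. Since $2^{-c_0g}B<1$, completeness gives (b). ■

The next lemma turns approximate uniformity into exact uniformity without enlarging the support. Statements of this kind are standard; compare Austrin and Håstad [1]. Write $\chi_T(x)=(-1)^{\sum_{i\in T}x_i}$.

**Lemma 9** *Let $Y\subseteq\{0,1\}^m$ be nonempty, and let $K=\sum_{i\le D}\binom mi$. Suppose $|E_{x\in Y}\chi_T(x)|\le1/(2K)$ whenever $1\le|T|\le2D$. Then $Y$ supports a $D$-wise uniform distribution with rational probabilities.*

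**Proof:** Let $G_{T,T'}=E_{x\in Y}\chi_T(x)\chi_{T'}(x)$ for $|T|,|T'|\le D$. Every column of $G-\mathrm{Id}$ has $\ell_1$ norm at most $1/2$. Let $v$ be the unit vector indexed by $\emptyset$. By the Neumann series, the rational vector $f=G^{-1}v$ satisfies $\|f-v\|_1\le1$. Hence $\sum_Tf_T\chi_T$ is nonnegative. The equation $Gf=v$ says that it is a density on $Y$ under which $\chi_T$ has mean zero for $1\le|T|\le D$. ■

For the rest of this section $B\ge2^{\gamma n}$. Constants hidden in $\Omega(n)$ do not depend on $B$, on the node, or on $c$ once $c$ is small. There are $2^{O(c\log(1/c))n}$ shallow nodes. In the next two proofs it is therefore enough to bound the failure probability at one node by $2^{-\Omega(n)}$.

**Lemma 10** *Property 2 holds with probability $1-2^{-\Omega(n)}$.*

**Proof:** Fix a shallow node and let $g=|J|$. Condition on the weights in $J$, which we may assume to be complete. For now, replace the capacity left at the node by a fixed integer $b$ with

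$$|b-nB/4|\le\eta nB/50. \tag{5}$$

Let $c'=\min\{\gamma,c_0\eta/2\}$ and $L=2\lceil2^{-c'n}B\rceil$. Cut the integers into blocks of length $L$. Call a block *inner* if it lies in $[gB/10,2gB/5]$. In each block mark $\Delta$ consecutive integers, in such a way that the first mark in each inner block is the weight of a subset of $J$. This is possible because $\Delta$ and $2^{-c_0g}B$ are both at most $L/2$.

Put $\sigma=\Delta/L$. For nonzero $x\in\{0,1\}^I$, let $Z_x$ indicate that $b-a_I\cdot x$ is marked. If $x_i=1$, then given all weights other than $a_i$, the probability that $Z_x=1$ is $\sigma(1+O(L/B))$. For distinct nonzero $x$ and $x'$, some item belongs to just one of them, so $E[Z_xZ_{x'}]=\sigma^2(1+O(L/B))$. Thus for every $T\subseteq I$,

$$E\Big(\sum_{x\ne0}\chi_T(x)(Z_x-\sigma)\Big)^2=O\big(\sigma2^m+\sigma^24^mL/B\big)=(\sigma2^m)^2\,2^{-\Omega(n)}. \tag{6}$$

Here we used $\sigma2^m\ge2^{(1-2\eta-\gamma)n}$ and $L/B\le4\cdot2^{-c'n}$.

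Let $Z'$ count the $x$ for which $b-a_I\cdot x$ is marked but is not in an inner block. Obtain $x^-$ from $x$ by changing its first 1 to 0. If $x$ is counted, then $b-a_I\cdot x^-\notin[gB/6,gB/3]$. For random $x$ and random weights, (5) puts the mean of this quantity within $gB/20$ of $gB/4$. By Hoeffding's inequality, it leaves the interval with probability $2^{-\Omega(n)}$. Given that it does, the omitted weight makes $Z_x=1$ with probability at most $2\sigma$. Hence $E[Z']\le\sigma2^m2^{-\Omega(n)}$.

Choose $\xi=2^{-\Omega(n)}$, with $\xi\ge2^{-m}$, so that (6) is at most $\xi^3(\sigma2^m)^2$ and $E[Z']\le\xi^2\sigma2^m$. For small $\zeta$, there are at most $\xi^{-1/2}$ sets $T$ with $|T|\le4d$. Except with probability $2\xi^{1/2}$, both $Z'$ and the sums in (6) for all these $T$ are at most $\xi\sigma2^m$ in absolute value.

In that event let $Y$ be the set of nonzero $x$ for which $b-a_I\cdot x$ is a mark in an inner block. Then $|Y|=(1+O(\xi))\sigma2^m$, and $|E_{x\in Y}\chi_T(x)|=O(\xi)$ for $1\le|T|\le4d$. Lemma 9 gives a $2d$-wise uniform distribution on $Y$. Each $x\in Y$ extends, by a subset of $J$ and with the spare variable at 0, to a point whose unused capacity lies in $[0,\Delta)$.

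It remains to handle the true remaining capacity, which depends on the weights. It satisfies (5) with probability $1-2^{-\Omega(n)}$. Given all weights but the spare one, it takes each value with probability at most $2/B$. Failure for a fixed $b$ depends only on the weights in $I\cup J$. Summing over the at most $nB$ values in (5), we get a failure probability of at most $(2n+1)2^{-\Omega(n)}$. ■

The next proof shows that a valid inequality which cuts off a point as in Property 3 must be almost proportional to the weights on $I$. Small integers cannot achieve this.

**Lemma 11** *Property 3 holds with probability $1-2^{-\Omega(n)}$.*

**Proof:** Fix a shallow node. Let $K=\lceil42/\eta\rceil$, and fix $K$ disjoint subsets of $I$ of size $g=\lfloor m/K\rfloor$. We may assume that all are complete and that $r\ge0.23nB$.

Suppose a point $z$ as in Property 3 violates a valid inequality $u\cdot x\le u_0$. Let $x^*$ be a vertex of the LP relaxation that maximizes $u\cdot x$. Let $\mu\ge0$ be an optimal multiplier of the knapsack constraint, and put $v=u-\mu a$. By complementary slackness, every $x$ in the relaxation satisfies

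$$u\cdot x^*-u\cdot x=\mu(r-a\cdot x)+\sum_{i\text{ free}}|v_i|\,|x_i-x_i^*|. \tag{7}$$

At most one coordinate of $x^*$ is fractional, and it has $v_i=0$. Round it down. If $\mu=0$, the rounded point is optimal for the relaxation, so $z$ could not violate the inequality. Hence $\mu>0$, and the rounded point leaves less than $B$ of the capacity unused.

Put $V=\sum_{i\in I}|v_i|$. One of the $K$ subsets, say $J'$, contributes at most $V/K$ to this sum. Set its variables to 0. The unused capacity is now at most $(g+1)B$. Bring it into $[gB/10,2gB/5]$ by only adding, or only removing, items of $I\setminus J'$, taken in increasing order of $|v_i|/a_i$. The weight moved is at most $(g+1)B\le2nB/K$, and the weight available in either direction is at least $nB/10$. So the moved items contribute at most $20V/K$ to (7). Finally, fill the knapsack from $J'$ to within $2^{-c_0g}B$.

We have built a solution of the node at which (7) is at most $\eta V/2+\mu2^{-c_0g}B$. At $z$ the value of (7) is at least $\eta V$, and it must be smaller than at any solution. Therefore $V<\mu\tau B$, where $\tau=2^{1-c_0g}/\eta=2^{-\Omega(n)}$.

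Let $i$ and $i'$ be the first two indices of $I$. Both $|u_i/\mu-a_i|$ and $|u_{i'}/\mu-a_{i'}|$ are less than $\tau B$. If $u_i=0$, then $a_i<\tau B$, which has probability at most $\tau$. Otherwise we use
$$|u_ia_{i'}-u_{i'}a_i|\le2q\tau B.$$
For each integer pair $(u_i,u_{i'})$ with $u_i\ne0$ this has probability at most $4q\tau+1/B$. There are $O(q^2)$ pairs and $q=2^{cn}$, so the total is $2^{-\Omega(n)}$ for small $c$. ■

**Lemma 12** *Property 4 holds with probability $1-2^{-\Omega(n)}$.*

**Proof:** A solution with $\ell_y(x)\le\kappa n$ is within Hamming distance $\kappa n$ of $y$ and has $0\le r-a\cdot x\le n\Delta$. For fixed $y$ there are at most $2^{\gamma n/2}$ binary points at that distance. For each one, $r-a\cdot x=\lfloor\frac12\sum_i(1-2x_i)a_i\rfloor$ takes any given value with probability at most $2/B$. The expected fraction of exceptional $y$ is thus $O(n2^{-\gamma n/2})$. Markov's inequality finishes the proof. ■

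## 4 Weights with the properties force large formulations and large trees

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. Its *psd rank* is the least order of positive semidefinite matrices $U_i,V_j$ such that its entries are $\operatorname{tr}(U_iV_j)$. We use the factorization theorem of Yannakakis [17] and of Gouveia, Parrilo, and Thomas [9] in the following form; see also [14, Theorem 2.4].

**Theorem 13** *Let $R$ be a convex set. Take finitely many affine functions $f_i$ that are nonnegative on $R$, and finitely many points $x^j\in R$. The matrix $(f_i(x^j))$ has nonnegative rank at most $\mathrm{xc}(R)+1$ and psd rank at most $\mathrm{sxc}(R)+1$.*

Section 4.1 proves Theorem 3. Section 4.2 shows that small semidefinite formulations contain points of low loss, and Section 4.3 uses these points to prove Theorems 6 and 4.

### 4.1 Dynamic programming is nearly the smallest linear formulation

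We use one valid inequality for each character of $\mathbb Z_Q$, in the spirit of Gomory's group cuts [6]. We then find a linear functional that is negative on their matrix of slacks and nearly nonnegative on every nonnegative rank-one matrix. The functional is a truncated planted density, a device used for linear formulations by Brown-Cohen and Raghavendra [4].

We may assume $\varepsilon<1$. Put $\alpha=\varepsilon/40$ and $\delta=\alpha^2/40$. Suppose that $n\le B\le2^{n^\delta}$ and that Property 1 holds, with $A=\{1,\ldots,N\}$. All congruences are modulo $Q$. Define

$$k=\Big\lceil\frac{4\log Q}{\log N}\Big\rceil,\qquad t=\Big\lfloor\frac k\alpha\Big\rfloor+k,\qquad j=t+k+1,\qquad h=8j^2.$$

We have $Q\ge N$ and $j\le2k/\alpha=O(n^\delta)$, so $2h+1\le N^{\alpha^2/10}$. It follows that

$$Q^4\le N^k\le Q^5,\qquad 4jh\le N^\alpha,\qquad (2h+1)^j\le Q^\alpha. \tag{8}$$

Let $w_1,\ldots,w_l$ be independent and uniform in $A$, and let $\nu_1,\ldots,\nu_l\not\equiv0$. Fourier inversion and Property 1(a) give, for every $s$,

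$$\Pr\Big[\sum_{i=1}^l\nu_ia_{w_i}\equiv s\Big]\le\frac1Q+N^{-l/4}. \tag{9}$$

This is at most $2/Q$ when $l\ge k$.

**Lemma 14** *There are an integer $b\not\equiv0$ and a nonempty set $X\subseteq A^j$ of tuples of distinct items, each of total weight $b$, with the following property. If an event depends on at most $j-k$ coordinates, then its probability under the uniform distribution on $X$ is at most $4j$ times its probability under the uniform distribution on $A^j$.*

**Proof:** A fraction at least $1-j^2/N-2/Q\ge1/2$ of all tuples have distinct entries and a weight not divisible by $Q$. Their weights take at most $jQ$ values. Let $X$ consist of those with the most common weight $b$, so that $|X|\ge N^j/(2jQ)$. By (9), applied to the coordinates on which the event does not depend, at most a fraction $2/Q$ of the tuples in the event have weight $b$. The ratio of the two probabilities is thus at most $2jQ\cdot2/Q$. ■

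Since $b\le jB\le nB/100$, Property 1(b) lets us fix the items outside $A$ so that capacity $b$ remains. Making the knapsack constraint tight gives a face of $P$ whose vertices are the subsets of $A$ of weight $b$. These subsets have at most $2j$ items, because each item of $A$ weighs more than $B/2$. For complex numbers of modulus 1 we have $|1-\prod z_i|\le\sum|1-z_i|$. By the Cauchy–Schwarz inequality, the face satisfies

$$2j\sum_{i\in A}|1-e(\theta a_i)|^2x_i\ \ge\ |1-e(\theta b)|^2\qquad(\theta\in\mathbb Z_Q).$$

The slacks at the tuples $w\in X$ form the matrix

$$M(w,\theta)=4j^2-2-2j\sum_{i=1}^j\big(e(\theta a_{w_i})+e(-\theta a_{w_i})\big)+e(\theta b)+e(-\theta b). \tag{10}$$

Its entries lie in $[0,8j^2]$, and its nonnegative rank is at most $\mathrm{xc}(P)+1$.

For $\nu\in\mathbb Z^j$ write $\langle\nu,w\rangle=\sum_i\nu_ia_{w_i}$. Let $\mathcal V$ be the set of $\nu$ with all $|\nu_i|<h$ and with at most $t$ nonzero entries. Define the real function

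$$K(w,\theta)=\sum_{\nu\in\mathcal V}f_\nu\,e(\theta\langle\nu,w\rangle),\qquad f_\nu=\prod_{i=1}^j\Big(1-\frac{|\nu_i|}h\Big).$$

Without the limit on the number of nonzero entries, this would be $\prod_iF(\theta a_{w_i})$, where $F(s)=\sum_{|l|<h}(1-|l|/h)e(ls)\ge0$ is the Fejér kernel. Below, $w$ and $\theta$ are uniform on $X$ and $\mathbb Z_Q$, and $L^2$ norms refer to the uniform probability measure.

**Lemma 15** *$E_{w,\theta}[K(w,\theta)M(w,\theta)]\le-1$.*

**Proof:** By (10), $KM$ is a combination of terms $e(\theta(\langle\nu,w\rangle+s))$, where $s\in\{0,b,-b\}$, all $|\nu_i|\le h$, and $\nu$ has at most $t+1=j-k$ nonzero entries. For each $\nu$, the coefficients have total absolute value at most $8j^2$. The mean of a term is $\Pr_w[\langle\nu,w\rangle+s\equiv0]$.

As $b\not\equiv0$, the terms with $\nu=0$ contribute
$$4j^2-2-4j^2(1-1/h)=-3/2.$$
At most $(2jh)^l$ vectors $\nu$ have $l$ nonzero entries. By Lemma 14 and (9), the other terms contribute at most
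$$32j^3\Big(\frac{(2h+1)^j}Q+\sum_{l\ge1}\big(2jhN^{-1/4}\big)^l\Big)$$
in absolute value. This is $o(1)$ by (8). ■

The next lemma is the main step. Its first term must scale with $\sqrt{E[u]}$ in order to give the exponent $1-\varepsilon$. The decomposition in the proof comes from Göös, Lovett, Meka, Watson, and Zuckerman [8] and from Kothari, Meka, and Raghavendra [12].

**Lemma 16** *For $u:X\to[0,1]$, let $\Phi_u(\theta)=E_w[u(w)K(w,\theta)]$. The negative part of $\Phi_u$ has $L^2$ norm at most*
$$Q^{17\alpha-1/2}\sqrt{E[u]}+Q^{\alpha-2}.$$

**Proof:** Start with the measure $\omega(w)=u(w)/|X|$ and repeat the following step while $\omega(X)\ge Q^{-2}$. Choose a largest set $C$ of at most $t$ coordinates such that some $z\in A^C$ satisfies
$$\omega(w_C=z)\ge N^{-(1-\alpha)|C|}\,\omega(X).$$
The empty set always qualifies. Remove the restriction of $\omega$ to $\{w_C=z\}$, and call it a *piece* with *core* $C$. The mass left at the end contributes at most $|\mathcal V|Q^{-2}\le Q^{\alpha-2}$ to $|\Phi_u|$.

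Lemma 14 gives $\omega(w_C=z)\le4jN^{-|C|}$. Hence $N^{\alpha|C|}\le4jQ^2\le N^k$, and so $|C|\le t-k$. Let $T$ be a set of $l\le k$ coordinates outside $C$. By the maximality of $C$, the distribution of $w_T$ within the piece is at most $N^{\alpha l}$ times the uniform distribution on $A^T$.

Call $\nu\in\mathcal V$ *low* for a piece if it has at most $k$ nonzero entries outside the core, and *high* otherwise. We bound the two kinds of terms separately.

For the high terms, fix $\nu$ and let $\omega_\nu$ be the sum of the pieces for which it is high. If there are any, then $\nu$ has between $k$ and $t$ nonzero entries. Lemma 14 and (9) then give $\omega_\nu(\langle\nu,w\rangle\equiv s)\le8j/Q$ for every $s$. By Parseval's identity,
$$E_\theta\Big|\sum_w\omega_\nu(w)e(\theta\langle\nu,w\rangle)\Big|^2=\sum_{s\in\mathbb Z_Q}\omega_\nu(\langle\nu,w\rangle\equiv s)^2\le\frac{8j}QE[u].$$
Together, the high terms therefore have $L^2$ norm at most $Q^\alpha\sqrt{8jE[u]/Q}$.

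For the low terms, fix a piece of mass $\lambda$, and let $\phi_\nu(\theta)$ be the mean of $e(\theta\langle\nu,w\rangle)$ within it. Since $|C|+k\le t$, the truncation does not restrict the entries of a low vector on $C$. The low terms of the piece thus sum to

$$\lambda\prod_{i\in C}F(\theta a_{z_i})\cdot\Big(1+\sum_\nu f_\nu\phi_\nu(\theta)\Big), \tag{11}$$

where $\nu$ now vanishes on $C$ and has $l$ nonzero entries for some $1\le l\le k$. Because there are at most $(2jh)^l$ vectors for each $l$, (11) is nonnegative unless one of them has $|\phi_\nu(\theta)|>(4jh)^{-l}$.

Fix such a $\nu$ and let $q=\lceil k/(2l)\rceil$, so that $k\le2ql\le3k$. The moment $E_\theta|\phi_\nu(\theta)|^{2q}$ is the probability that
$$\langle\nu,w^1\rangle+\cdots+\langle\nu,w^q\rangle\equiv\langle\nu,w^{q+1}\rangle+\cdots+\langle\nu,w^{2q}\rangle$$
for independent samples from the piece. Comparing with uniform samples and using (9), we see that it is at most $2N^{2ql\alpha}/Q$. By Markov's inequality and (8),
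$$\Pr_\theta\big[|\phi_\nu(\theta)|>(4jh)^{-l}\big]\le\frac2Q(4jhN^\alpha)^{2ql}\le\frac2QN^{6\alpha k}\le2Q^{30\alpha-1}.$$
So (11) is negative for at most a fraction $2Q^{31\alpha-1}$ of the $\theta$. Its absolute value never exceeds $\lambda Q^\alpha$. Its negative part therefore has $L^2$ norm at most $\sqrt2\,\lambda Q^{16.5\alpha-1/2}$.

The masses $\lambda$ sum to at most $E[u]\le\sqrt{E[u]}$. Adding the bounds for the low terms, the high terms and the leftover mass proves the lemma. ■

**Proof of Theorem 3:** By Lemma 8 we may assume Property 1. Let $S$ be the nonnegative rank of $M$. Write $M(w,\theta)=\sum_{s=1}^S\lambda_su_s(w)v_s(\theta)$, where $u_s$ and $v_s$ are nonnegative with maximum 1. Then $0\le\lambda_s\le8j^2$ and $\sum_s\lambda_sE[u_s]E[v_s]\le8j^2$. The Cauchy–Schwarz inequality gives
$$\sum_s\lambda_s\sqrt{E[u_s]E[v_s]}\le8j^2\sqrt S.$$
The $L^2$ norm of $v_s$ is at most $\sqrt{E[v_s]}$, and $8j^2\le Q^\alpha$. Lemmas 15 and 16 now yield
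$$1\le-\sum_s\lambda_sE_\theta[v_s\Phi_{u_s}]\le Q^{18\alpha-1/2}\sqrt S+Q^{2\alpha-2}S.$$
One of the last two terms is at least $1/2$, so $S\ge Q^{1-36\alpha}/4$. Since $Q>B/4$ and $\varepsilon=40\alpha$, we conclude that $\mathrm{xc}(P)\ge S-1\ge B^{1-\varepsilon}$. ■

### 4.2 Small formulations contain points of low loss

The following is the case of affine functions in Main Theorem 1 of [14]. Their noise parameter $\rho$ is related to ours by $\beta=(1-\rho^2)/2\le1-\rho$.

**Theorem 17 (Pelleriti and Pokutta)** *There are absolute constants $c_1,c_2>0$ with the following property. Label the rows and columns of a matrix $M$, with entries in $[0,1]$, by strings in $\{0,1\}^m$, allowing repetitions. Suppose that the label of a uniformly random row is $2d$-wise uniform, and likewise for a column, where $d\ge1$. Suppose that each column has an affine function whose values at the row labels are the entries of that column. Choose a random column, flip each bit of its label independently with probability $\beta\in(0,1/2)$, and evaluate its function at the result. If the expected value is at most $-\tau<0$, then*
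$$c_2\,(\text{psd rank of }M)^2\ge\tau\exp(c_1d\beta^{3/2}).$$

Property 2 supplies the columns. The rows will be chosen according to the formulation.

**Lemma 18** *Suppose Property 2 holds, and fix a shallow node and a bounding scheme of size $2^{cn}$. Let $R'$ be the intersection of the node's set $R$ with its LP relaxation. For all but a fraction $\exp(-2\eta^2m)$ of the vectors $y$, some $z\in R'$ has $\ell_y(z)\le8\eta n$ and $\eta\le z_i\le1-\eta$ for all $i\in I$.*

**Proof:** For $y\in\{0,1\}^I$ put
$$\ell'_y(x)=\frac{r-a\cdot x}\Delta+\sum_{i\in I}|x_i-y_i|,\qquad \psi(y)=\inf_{x\in R'}\ell'_y(x).$$
Changing one bit of $y$ changes $\psi$ by at most 1. By McDiarmid's inequality, $\psi$ deviates from its mean by $\eta m$ or more in a given direction with probability at most $\exp(-2\eta^2m)$.

We claim that $E[\psi]<2\eta m+1$. Otherwise the set $Y=\{y:\psi(y)\ge\eta m+1\}$ omits at most a fraction $\exp(-2\eta^2m)$ of the cube. Every nonconstant $\chi_T$ then has mean at most $2\exp(-2\eta^2m)$ on $Y$ in absolute value. For small $\zeta$, Lemma 9 gives a $2d$-wise uniform distribution on $Y$.

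Take rows $y$ from this distribution, and columns $x$, labeled by $x_I$, from the distribution in Property 2. Repeat rows and columns in proportion to their rational probabilities. Let
$$M(y,x)=\frac{\ell'_y(x)-\eta m-1}m.$$
For $y\in Y$ this is an affine function of $x$ that is nonnegative on $R'$. Since $\mathrm{sxc}(R')\le2^{cn}+2n+1$, Theorem 13 bounds the psd rank of $M$ by $2^{cn}+2n+2$.

On the other hand, each column is affine in $y$. Its entries are at most 1, because $r-a\cdot x<\Delta$. If $y$ is obtained from $x_I$ by flipping bits with probability $\beta=\eta/2$, the expected value of this affine function is at most $-\eta/2$. Theorem 17 gives psd rank $2^{\Omega(n)}$, with a constant that depends only on $\eta$ and $\zeta$. For small $c$ this is a contradiction, and the claim follows.

So, outside the stated fraction of vectors $y$, some $z'\in R'$ has $\ell'_y(z')<3\eta m+1$. As at most $2\eta n$ variables lie outside $I$, we get $\ell_y(z')\le5\eta n+1$. Let $z''\in R'$ be the mean of the distribution in Property 2. It equals $1/2$ on $I$, and $\ell_y(z'')\le n+1$. The point $z=(1-2\eta)z'+2\eta z''$ has the required properties. ■

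### 4.3 No small formulation prevents an exponential tree

**Proof of Theorem 6:** By Lemmas 10, 11 and 12, Properties 2, 3 and 4 hold with probability $1-2^{-\Omega(n)}$, uniformly in $B\ge2^{\gamma n}$. Assume them, and fix a bounding scheme of size $2^{cn}$. Discard each $y$ that is exceptional in Property 4, or in Lemma 18 for some shallow node. For small $c$, the fraction discarded is at most
$$2^{-\gamma n/4}+2^{O(c\log(1/c))n}\exp\big(-2\eta^2(1-2\eta)n\big)\le2^{-cn}.$$

Take any remaining $y$ and any shallow node. The point $z$ of Lemma 18 satisfies condition 1 of Definition 5, and by Property 3 it satisfies condition 2. Its loss is at most $8\eta n\le\kappa n-1$, while every solution of (1) has loss greater than $\kappa n$. By (4), $p\cdot z$ exceeds the integer optimum by at least $\Delta\ge1$.

No shallow node can therefore be fathomed, even if an optimal solution is known from the start. Whatever variables are chosen for branching, the tree has $2^{\lfloor cn\rfloor}$ nodes at depth $\lfloor cn\rfloor$. ■

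**Proof of Theorem 4:** Apply Theorem 6 with $\gamma=c_0/2$, and let $c$ be the resulting constant.

Suppose first that $B\ge2^{\gamma n}$. If $\mathrm{sxc}(P)\le2^{cn}$, then taking $R=P$ at every node gives a bounding scheme whose bound at the root equals the optimum for every $y$. With probability going to 1 there is no such scheme. Hence $\mathrm{sxc}(P)>2^{cn}$.

Now suppose that $n\le B<2^{\gamma n}$. Let $n'=\lfloor\log B\rfloor$ and $r'=\lfloor\frac12\sum_{i\le n'}a_i\rfloor$. With probability going to 1, the last $g=n-n'\ge n/2$ items are complete and $r-r'\in[gB/10,2gB/5]$. Since $2^{-c_0g}B<1$, some subset of them has weight exactly $r-r'$. Fixing these variables accordingly gives a face of $P$ that is a copy of the polytope of (1) for the first $n'$ items. As $B\ge2^{n'}$ and $n'\to\infty$, the first case applies to that polytope. With probability going to 1, $\mathrm{sxc}(P)\ge2^{cn'}\ge B^{c/2}$. ■

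## 5 Conclusions

The weakness that Hunsaker and Tovey found in simple lifted covers is shared by all small formulations. On Chvátal's constraints, with profits perturbed as in (3), no linear or semidefinite formulation of subexponential size that is chosen from the constraint alone keeps the search tree small. For weights between $n^{\omega(1)}$ and $2^{n^{o(1)}}$, the dynamic programming network is within a factor $B^{o(1)}$ of the smallest linear formulation of almost every instance.

Two questions remain. Theorem 4 does not identify the exponent, and we do not know it for semidefinite formulations, or for linear formulations beyond the range of Theorem 3. Also, Theorem 6 covers only branching on variables, and it allows cuts to depend on the profits only when their coefficients are integers of magnitude at most $2^{cn}$. Some restriction on such cuts is unavoidable, since the inequality that bounds the objective by its optimum is itself a cut. We do not know whether the theorem extends to branching on arbitrary split disjunctions.

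## References

[1] Per Austrin and Johan Håstad. Randomly supported independence and resistance. *SIAM Journal on Computing*, 40(1):1–27, 2011.

[2] David Avis and Hans Raj Tiwary. On the extension complexity of combinatorial polytopes. *Mathematical Programming*, 153:95–115, 2015.

[3] Jop Briët, Daniel Dadush, and Sebastian Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 153:179–199, 2015.

[4] Jonah Brown-Cohen and Prasad Raghavendra. Extended formulation lower bounds for refuting random CSPs. In *Proceedings of SODA*, 2020. arXiv:1911.02911.

[5] Vašek Chvátal. Hard knapsack problems. *Operations Research*, 28(6):1402–1411, 1980.

[6] Ralph E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications*, 2(4):451–558, 1969.

[7] Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

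[8] Mika Göös, Shachar Lovett, Raghu Meka, Thomas Watson, and David Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45(5):1835–1869, 2016.

[9] João Gouveia, Pablo A. Parrilo, and Rekha R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2):248–264, 2013.

[10] Brady Hunsaker and Craig A. Tovey. Simple lifted cover inequalities and hard knapsack problems. *Discrete Optimization*, 2(3):219–228, 2005.

[11] Pravesh K. Kothari and Andrew D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[12] Pravesh K. Kothari, Raghu Meka, and Prasad Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proceedings of STOC*, pages 590–603, 2017.

[13] George S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 12(1):51–62, 1998.

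[14] Nico Pelleriti and Sebastian Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[15] Sebastian Pokutta and Mathieu Van Vyve. A note on the extension complexity of the knapsack polytope. *Operations Research Letters*, 41(4):347–350, 2013.

[16] Thomas Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming*, 142:255–268, 2013.

[17] Mihalis Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.
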